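# A uniform stiffness gap for strongly segregated diblock copolymers in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether microstructures obtained by diblock copolymer self-assembly can reach the Hashin–Shtrikman upper bound on stiffness. We consider the planar Ohta–Kawasaki model with thin interfaces, two well-ordered isotropic phases, a composition bounded away from the pure phases, and patterns with bounded free energy per unit area. For any finite family of loads, we prove that steady and nearly steady patterns with slowly varying composition can approach the bound only if a simple laminate attains it. Otherwise they miss it by a gap that does not depend on the size of the sample or on the morphology. Unless all the loads are multiples of one nearly hydrostatic strain, the same holds without slow variation and for all such patterns with bounded dissipation. No minimality or stability is assumed. The gap is obtained by compactness and is not explicit.

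## 1. Introduction

The stiffness of a two-phase body depends on the fine-scale arrangement of its phases, and the best arrangements are hard to manufacture. Regazzoni, Parolini and Verani [1] proposed to obtain them by self-assembly: one prescribes the local composition of a diblock copolymer melt, and phase separation generates the microstructure. They optimized planar bodies made of three such microstructures, namely stripes and two hexagonal arrays of spots.

This leaves a basic question open. Can self-assembly produce an *optimal* microstructure, possibly through a pattern other than these three? We answer this question in two dimensions, in the strong segregation regime.

### 1.1. Optimal microstructures

For two well-ordered materials in given proportions, the largest energy that can be stored under a finite family of strains is the Hashin–Shtrikman bound [2, 3]. It is attained by sequential laminates [4, 5], which in general need several widely separated length scales.

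One scale is sometimes enough. For a single nearly hydrostatic load, the bound is attained by the smooth periodic inclusions of Vigdergauz [6, 7], and by a large family of patterns with several inclusions per cell [8]. These resemble the spots formed by copolymers.

In the opposite direction, Allaire and Aubry [9] showed that no periodic perforation is optimal for a single stress with eigenvalues of opposite sign. Liu [10] showed that a Vigdergauz structure, unless it is a laminate, loses the uniformity of its interior field under non-dilatational eigenstresses. These are the results closest to ours. They concern exact properties of a fixed periodic geometry and do not involve phase separation.

### 1.2. Optimality of self-assembled microstructures

Self-assembled patterns are described by the Ohta–Kawasaki functional [11]. Its minimizers have uniformly distributed energy [12]. In the sharp interface model they are lamellar for nearly symmetric compositions and compatible domains [13]. There are also many other equilibria [14, 15], and a melt may be trapped in one of them. A general answer must therefore avoid any classification of the patterns.

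Our main result, Theorem 1, shows that equilibrium patterns can be optimal only for the loads for which stripes already are. For all other loads there is a uniform gap, under the assumptions listed in the abstract. This includes hydrostatic loads, where smooth optimal patterns exist but self-assembly cannot settle on them. To our knowledge, both the incompatibility between equilibrium and optimality and the uniformity of the gap are new.

The proof has three steps.

1. A trial field of Beran–Molyneux type [16] shows that near optimality forces certain singular integrals of the pattern to be nearly constant on the soft phase.
2. We blow up at a typical point, using the compactness theory for diffuse interfaces of [17, 18].
3. We continue the Schwarz function [19] of one interface through the stiff phase and compare it with that of another. This shows that a stiff component with a curved boundary would behave like a null quadrature domain [20], which the long-range interaction forbids.

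### 1.3. Outline

Section 2 contains the model and the main theorem. Section 3 proves the theorem, with two compactness and regularity arguments deferred to the appendices. Section 4 applies it to the elastic moduli, to minimum compliance and to the dynamics. Section 5 discusses its limits.

## 2. Problem formulation and main result

### 2.1. Phase separation

Let $\mathbb T=\mathbb R^2/(L\mathbb Z)^2$, where $L>0$ is arbitrary, and denote by $\langle\cdot\rangle$ the average over $\mathbb T$. The order parameter $\varphi$ equals $1$ in material $A$ and $-1$ in material $B$. The composition $\sigma\in L^\infty(\mathbb T)$ may vary in space, and $\langle\varphi\rangle=\langle\sigma\rangle$. With $F(s)=\frac14(1-s^2)^2$, define $v$ and $\psi$ by
$$-\Delta v=\varphi-\sigma,\qquad \psi=-\varepsilon\Delta\varphi+\varepsilon^{-1}F'(\varphi).$$
The free energy and the dissipation per unit area are
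$$\mathcal H(\varphi)=\Big\langle\frac\varepsilon2|\nabla\varphi|^2+\frac{F(\varphi)}\varepsilon+\frac12|\nabla v|^2\Big\rangle,\qquad \mathcal D(\varphi)=\big\langle|\nabla(\psi+v)|^2\big\rangle .$$
The Cahn–Hilliard–Oono equation and its dissipation law read
$$\partial_t\varphi=\Delta\psi-(\varphi-\sigma),\qquad \frac{d}{dt}\mathcal H(\varphi)=-\mathcal D(\varphi).\tag{1}$$
Steady states are the patterns with $\mathcal D=0$. This is the model of [1] with parameter $\gamma=\varepsilon^{-3/2}$, with lengths measured in units of the pattern size $\gamma^{-1/3}$. Strong segregation means that $\varepsilon$ is small.

We fix $\sigma_0\in(0,1)$, a volume fraction $f\in(0,1)$ of material $A$, and $K>0$. A *$K$-pattern* is a quadruple $(L,\varepsilon,\sigma,\varphi)$, with $\varphi\in H^3(\mathbb T)$, such that
$$|\sigma|\le\sigma_0,\qquad\langle\varphi\rangle=\langle\sigma\rangle=2f-1,\qquad\mathcal H(\varphi)\le K,\qquad\mathcal D(\varphi)\le K .$$

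### 2.2. Homogenized stiffness and optimal bound

The pure phases have isotropic stiffness tensors $\mathbb E^A,\mathbb E^B$, whose planar bulk and shear moduli satisfy
$$0\le\kappa^B<\kappa^A,\qquad 0\le\mu^B<\mu^A .$$
Thus $B$ may be void. We set $\mathbb D=\mathbb E^A-\mathbb E^B$. As in [1], the local tensor is $\mathbb E(\varphi)=\mathbb E^B+\frac{1+\varphi}2\mathbb D$, with $\varphi$ truncated to $[-1,1]$. The homogenized tensor is defined by
$$\mathbb E^*\xi:\xi=\inf_{u\in H^1(\mathbb T;\mathbb R^2)}\big\langle\mathbb E(\varphi)(\xi+\nabla^su):(\xi+\nabla^su)\big\rangle .$$
Given symmetric matrices $\xi_1,\dots,\xi_N$, called the loads, the quantity to be maximized is
$$\mathcal J(\varphi)=\sum_l\mathbb E^*\xi_l:\xi_l .$$

For a unit vector $n$ and a symmetric matrix $\tau$ we set
$$\Gamma(n)\tau=\frac{(\tau n)\odot n}{\mu^A}-\Big(\frac1{\mu^A}-\frac1{\kappa^A+\mu^A}\Big)(n\cdot\tau n)\,n\otimes n,\tag{2}$$
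where $\odot$ is the symmetrized tensor product. The map $\Gamma(n)\mathbb E^A$ is the $\mathbb E^A$-orthogonal projection onto the strains $a\odot n$. Hence $\Gamma\mathbb E^A\Gamma=\Gamma$ and $0\le\Gamma\le(\mathbb E^A)^{-1}\le\mathbb D^{-1}$. For a probability measure $\nu$ on the unit circle, let
$$\Gamma_\nu=\int\Gamma\,d\nu,\qquad\mathbb M_\nu=\mathbb D^{-1}-f\Gamma_\nu\ge(1-f)\mathbb D^{-1},\qquad\mathbb L(f,\nu)=\mathbb E^A-(1-f)\mathbb M_\nu^{-1}.$$
These are the tensors of sequential laminates with matrix $A$, and $\mathbb L(f,\delta_n)$ is the simple laminate with normal $n$ [4]. We define
$$W=\max_\nu\sum_l\mathbb L(f,\nu)\xi_l:\xi_l,\qquad W_1=\max_n\sum_l\mathbb L(f,\delta_n)\xi_l:\xi_l.\tag{3}$$
The number $W$ is the Hashin–Shtrikman bound, that is, the best value over all mixtures of the pure phases with fraction $f$ of $A$ [2, 5]. The number $W_1$ is the best value for stripes.

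**Lemma 1.** *Let $\tau_l=\mathbb M_\nu^{-1}\xi_l$. The measure $\nu$ attains $W$ if and only if it is supported on the minimizers of $n\mapsto\sum_l\Gamma(n)\tau_l:\tau_l$. The matrices $\tau_l$ are the same for all maximizers.*

*Proof.* We have
$$\mathbb L(f,\nu)\xi:\xi=\mathbb E^A\xi:\xi+(1-f)\min_\tau\,(\mathbb M_\nu\tau:\tau-2\tau:\xi).$$
Thus the objective in (3) is concave in $\nu$. Its derivative towards $\nu'$ is $-f(1-f)\sum_l(\Gamma_{\nu'}-\Gamma_\nu)\tau_l:\tau_l$, which gives the first statement. If $\nu$ and $\nu'$ are both maximizers, this derivative vanishes. The matrices $\tau_l$ then also solve the strictly convex minimum problems for $\nu'$. ∎

We call the loads *nearly hydrostatic* if they are all multiples of one strain whose eigenvalues satisfy
$$|s_1-s_2|\le\frac{f(\kappa^A-\kappa^B)}{\kappa^A+\mu^A-f(\kappa^A-\kappa^B)}\,|s_1+s_2|.\tag{4}$$
This is the case whenever all the $\tau_l$ are multiples of the identity $I$, because
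$$\mathbb M_\nu I=\frac{I}{2(\kappa^A-\kappa^B)}-\frac f{\kappa^A+\mu^A}\int n\otimes n\,d\nu$$
satisfies (4).

### 2.3. On the optimality of self-assembled patterns

**Theorem 1.** *Suppose that $W_1<W$. There exists $\delta>0$, depending only on the materials, the loads, $f$, $\sigma_0$ and $K$, such that every $K$-pattern with $\varepsilon\le\delta$ satisfies*
$$\mathcal J(\varphi)\le W-\delta$$
*in each of the following cases:*

*(a) the loads are not nearly hydrostatic;*

*(b) $\mathcal D(\varphi)\le\delta$, and the total variation of the composition satisfies $|D\sigma|(\mathbb T)\le\delta L^2$.*

Case (b) contains all steady states with constant composition and energy at most $K$, whether stable or not. Since $L$ is arbitrary, the patterns may contain grains, defects and mixtures of stripes and spots. In case (a) the composition may even vary on the scale of the pattern.

**Remark 1.** The hypothesis $W_1<W$ is necessary. Let $\mathbb E^B>0$, let $\sigma$ be constant, and take $n=k/|k|$ and $L=|k|$ with $k\in\mathbb Z^2\setminus\{0\}$. Minimize $\mathcal H$ among the $1$-periodic functions of $n\cdot x$ with mean $\sigma$. The minimizer has $\mathcal D=0$, and comparison with a profile having two transition layers bounds its energy as $\varepsilon\to0$. The tensor of a layered medium depends only, and continuously, on the distribution of $\varphi$, so $\mathbb E^*\to\mathbb L(f,\delta_n)$. Rational directions are dense, hence steady stripes approach $W_1$.

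## 3. Rigidity of optimal patterns

We argue by contradiction. If Theorem 1 fails, there are $K$-patterns $(L_j,\varepsilon_j,\sigma_j,\varphi_j)$ with
$$\varepsilon_j\to0,\qquad\liminf_j\mathcal J(\varphi_j)\ge W,\tag{5}$$
and in case (b) also $\mathcal D(\varphi_j)\to0$ and $|D\sigma_j|(\mathbb T)/L_j^2\to0$. We fix such a sequence and pass to subsequences without relabelling.

### 3.1. Nearly uniform fields

Let $m:\mathbb T\to\{0,1\}$ have mean $f\in(0,1)$ and Fourier coefficients $\hat m(k)$. Define the probability measure
$$\nu_m=\frac1{f(1-f)}\sum_{k\ne0}|\hat m(k)|^2\,\delta_{k/|k|}.$$
For an even polynomial $a$ on the unit circle, set
$$\mathcal R_am=f\int a\,d\nu_m+\sum_{k\ne0}a(k/|k|)\,\hat m(k)e^{ik\cdot x}.$$
Parseval's identity gives
$$\mathcal R_1m=m,\qquad\langle(1-m)\mathcal R_am\rangle=0,\qquad\langle|\mathcal R_am|^2\rangle=f^2\Big|\int a\,d\nu_m\Big|^2+f(1-f)\int|a|^2d\nu_m .\tag{6}$$
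The Calderón–Zygmund inequality gives $\langle|\mathcal R_am|^4\rangle\le C(a)$. By scaling, the constant does not depend on $L$.

Let $m_j$ be the indicator of $\{\varphi_j>0\}$. Since $(|s|-1)^2\le4F(s)$,
$$\langle|\varphi_j-(2m_j-1)|^2\rangle\le4K\varepsilon_j.\tag{7}$$
Hence $f_j=\langle m_j\rangle\to f$, and we may assume $\nu_{m_j}\rightharpoonup\nu$.

**Proposition 1.** *The measure $\nu$ attains $W$. Moreover,*
$$\langle(1-m_j)|\mathcal R_am_j|^2\rangle\to0\tag{8}$$
*for every even polynomial $a$ of degree at most two. In case (a), this holds up to degree four.*

*Proof.* For $m$ as above and a load $\xi$, put
$$\tau=\mathbb M_{\nu_m}^{-1}\xi,\qquad Z=\mathcal R_{\Gamma\tau}m,\qquad\eta=\mathbb D^{-1}\tau-Z .$$
The field $\eta$ has mean $\xi$, and its other Fourier coefficients have the form $a\odot k$. It is therefore an admissible strain. By Parseval's identity and (6),
$$\langle\mathbb E^A\eta:\eta\rangle=\mathbb E^A\xi:\xi+f(1-f)\Gamma_{\nu_m}\tau:\tau,$$
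$$\langle(1-m)\mathbb D\eta:\eta\rangle=(1-f)\mathbb D^{-1}\tau:\tau+\langle(1-m)\mathbb DZ:Z\rangle .$$
Subtracting,
$$\langle\mathbb E(2m-1)\eta:\eta\rangle=\mathbb L(f,\nu_m)\xi:\xi-\langle(1-m)\mathbb DZ:Z\rangle.$$
We apply this to $m_j$, with $f_j$ in place of $f$, and to each load. By (7) and the $L^4$ bound, replacing $\mathbb E(2m_j-1)$ with $\mathbb E(\varphi_j)$ costs $O(\sqrt{\varepsilon_j})$. Comparing with (5), we find that $\nu$ attains $W$ and that (8) holds for the entries of $\Gamma(n)\tau_l$, where $\tau_l=\mathbb M_\nu^{-1}\xi_l$.

Let $\mathcal N$ be the linear space of even polynomials satisfying (8). By (6), it contains the constants and every even polynomial vanishing on the support of $\nu$. Let $\mathcal T$ be the span of the $\tau_l$, which is nontrivial because $W_1<W$. Taking the trace in (2) shows that $n\cdot\tau n\in\mathcal N$ for $\tau\in\mathcal T$. There are three possibilities.

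- If $I\in\mathcal T$, then $\mathcal N$ contains all quadratic forms, since $\Gamma(n)I=n\otimes n/(\kappa^A+\mu^A)$.
- If $I\notin\mathcal T$ and $\dim\mathcal T=2$, the same holds because $\mathcal T$ and $I$ span all symmetric matrices.
- Otherwise $\mathcal T$ is spanned by one matrix $\tau$ with distinct eigenvalues. In its eigenbasis, $\Gamma(n)\tau:\tau$ is a strictly concave function of $n_1^2$. By Lemma 1, $n_1n_2$ vanishes on the support of $\nu$. The functions $1$, $n\cdot\tau n$ and $n_1n_2$ again span all quadratic forms.

In case (a), some $\tau_l$ has distinct eigenvalues. Write $n=(\cos\alpha,\sin\alpha)$ in its eigenbasis. By (2) and the preceding step, the entries of $\cos2\alpha\;n\otimes n$ belong to $\mathcal N$. Hence so do $\cos4\alpha$ and $\sin4\alpha$. ∎

From now on we write $z=x_1+ix_2$, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. With $n=(\cos\alpha,\sin\alpha)$, set
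$$q_j=\mathcal R_{e^{-2i\alpha}}m_j,\qquad r_j=\mathcal R_{e^{-4i\alpha}}m_j,$$
so that
$$\bar\partial q_j=\partial m_j,\qquad\bar\partial r_j=\partial q_j.\tag{9}$$
Since $W_1<W$, the maximizer $\nu$ is not concentrated on a pair $\pm n$. By (6),
$$\langle m_j-|q_j|^2\rangle\to f^2\Big(1-\Big|\int e^{-2i\alpha}d\nu\Big|^2\Big)>0.\tag{10}$$

### 3.2. Limit patterns

For a measurable $m:\mathbb R^2\to\{0,1\}$, let $\Omega$ be the open set of points near which $m=1$ almost everywhere. A *regular arc* of a component $\Omega_0$ of $\Omega$ is a $C^1$ graph that splits an open rectangle into two parts. One part must lie in $\Omega_0$, and on the other, called the soft side, $m=0$ almost everywhere.

We consider pairs $(m,w)$, with $w\in W^{1,4}_{\rm loc}(\mathbb R^2;\mathbb C)$, that have the following properties. Here $B_R$ is the disk of radius $R$ centred at the origin.

**(P1)** $\bar\partial w=m$, $\ \partial w=0$ a.e. on $\{m=0\}$, and $\int_{B_R}|\nabla w|^4\le CR^2$ for $R\ge1$.

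**(P2)** $m=1_\Omega$ a.e., $\Omega\ne\mathbb R^2$, and $\operatorname{dist}(z,\partial\Omega)\le C(1+|z|)^{1/2}$ for $z\in\Omega$.

**(P3)** Each component $\Omega_0$ of $\Omega$ has a family of regular arcs whose union is dense in $\partial\Omega_0$.

The two cases of Theorem 1 each give one further property.

**(Pa)** There is $r\in L^2_{\rm loc}$ with $\bar\partial r=\partial^2w$ and $r=0$ a.e. on $\{m=0\}$.

**(Pb)** There are $f_0\in(0,1)$, $a,a'\in\mathbb C$ and a real function $\psi\in C^1(\mathbb R^2)$ such that
$$2\partial\psi=w-f_0\bar z+az+a'.$$
Each arc in (P3) is of class $C^2$ and has curvature $c\psi$, with a constant $c\ne0$ that may depend on the arc.

**Proposition 2.** *The sequence (5) yields a pair $(m,w)$ satisfying (P1)–(P3), together with (Pa) in case (a) or (Pb) in case (b), such that*
$$\int_{B_1}(m-|\partial w|^2)>0.\tag{11}$$

The proof is given in Appendix A. The constant $c$ in (Pb) allows for several diffuse interfaces collapsing onto the same curve.

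### 3.3. The rigidity result

**Proposition 3.** *Suppose that $(m,w)$ satisfies (P1)–(P3) and one of (Pa), (Pb). Then $|\partial w|=1$ in $\Omega$.*

*Proof.* Fix a component $\Omega_0$. The function $h=\bar z-w$ is continuous in the plane and holomorphic in $\Omega_0$, with $h'=-\partial w$. On the soft side of each arc $I_i$ of (P3), $w$ equals a constant $b_i$. Hence
$$h=\bar z-b_i\quad\text{on }I_i.\tag{12}$$
At least one such arc exists. If $h$ is affine in $\Omega_0$, then (12) gives $|h'|=1$. We therefore assume $h''\not\equiv0$ and seek a contradiction.

We use the following consequence of Morera's theorem. A function that is holomorphic on one side of a $C^1$ arc, continuous up to the arc and constant on it, is constant.

*Step 1: under (Pa), all the $b_i$ coincide.* By (Pa) we can find a function $p$, and then a continuous function $g$, such that
$$\bar\partial p=\partial w,\quad\partial p=r,\qquad\qquad\bar\partial g=w,\quad\partial g=p .$$
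Since $\bar\partial w=1$ in $\Omega_0$, the function $G=g-w^2/2$ is holomorphic there. On the soft side of $I_i$, $p$ equals a constant $p_i$, so $g=b_i\bar z+p_iz+\text{const}$. By (12), $G-b_ih-p_iz$ is constant on $I_i$, and hence in $\Omega_0$. Thus $G''=b_ih''$ for every $i$, which determines $b_i$.

*Step 2: under (Pb), all the $b_i$ coincide.* On the soft side of $I_i$, and so on $I_i$, we have $\psi=P_i(z,\bar z)$. Here $P_i(z,\zeta)$ is a polynomial of degree two with $2\partial_zP_i=b_i-f_0\zeta+az+a'$. The polynomial $Q_i(z,\zeta)=P_i(z,\zeta+b_i)$ therefore satisfies
$$2\partial_zQ_i=(1-f_0)b_i-f_0\zeta+az+a'.\tag{13}$$

The curvature of $I_i$ is $H=c_iP_i(z,\bar z)$. The arc thus solves an analytic ordinary differential equation and is analytic. Let $S$ be its Schwarz function, that is, the holomorphic function near $I_i$ that equals $\bar z$ on $I_i$. Differentiating $S(z(s))=\overline{z(s)}$ with respect to arc length gives $S'=\dot z^{-2}$, and then $S''\dot z=-2iHS'$. Hence
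$$(S'')^2=-4H^2(S')^3\quad\text{on }I_i .$$
By (12), $S=h+b_i$ on the side of $\Omega_0$. Analytic continuation now yields
$$(h'')^2=-4c_i^2\,(h')^3\,Q_i(z,h)^2\quad\text{throughout }\Omega_0.\tag{14}$$

Suppose that two arcs have $b_1\ne b_2$. By (14), one of the polynomials $c_1Q_1\mp c_2Q_2$ vanishes at $(z,h(z))$ for all $z\in\Omega_0$. This polynomial is not zero. Indeed, if it were, the coefficient of $\zeta$ in (13) would give $c_1=\pm c_2$, and the constant term would then give $b_1=b_2$. By (12), $I_1$ lies on a real algebraic curve of degree at most two.

The arc $I_1$ is not a segment, because $h$ is not affine. Up to a rigid motion it is therefore part of one of the curves
$$(x(t),y(t))=(\rho_1\cos t,\rho_2\sin t),\qquad(\rho_1\cosh t,\rho_2\sinh t),\qquad(t,\rho_1t^2).$$
In each case $H^2(x'^2+y'^2)^3$ is a nonzero constant. Since $H$ is a polynomial in $x(t),y(t)$, this identity extends to all complex $t$. Consequently $x'^2+y'^2$ has no complex zero, which happens only for a circle.

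Let $z_0$ and $\rho$ be the centre and radius of this circle. Then $(z-z_0)(h+b_1-\bar z_0)=\rho^2$ on $I_1$, and hence in $\Omega_0$. On $I_2$ this reads
$$|z-z_0|^2+(b_1-b_2)(z-z_0)=\rho^2 .$$
The imaginary part confines $z$ to a line, on which the real part has at most two solutions. This is impossible for an arc.

*Step 3: conclusion.* Let $b$ be the common value of the $b_i$. By (P3) and continuity, $w=b$ on $\partial\Omega_0$. Thus $Y=(w-b)1_{\Omega_0}$ belongs to $W^{1,4}_{\rm loc}$, and $\bar\partial Y=1_{\Omega_0}$. Morrey's inequality and (P1) give
$$|w(z)-w(z')|\le CR^{1/2}|z-z'|^{1/2}\qquad\text{for }z,z'\in B_R,\ R\ge1.\tag{15}$$
Taking for $z'$ a nearest point of $\partial\Omega_0$ and using (P2), we get $|Y|\le CR^{3/4}$ in $B_R$. The area $\mathcal A(R)=|\Omega_0\cap B_R|$ therefore satisfies, for almost every $R\ge1$,
$$\mathcal A(R)=\int_{B_R}\bar\partial Y\le\frac12\int_{\partial B_R}|Y|\le CR^{3/4}\mathcal A'(R).$$
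It follows that $\log\mathcal A(R)$ grows at least like a multiple of $R^{1/4}$. This contradicts $\mathcal A(R)\le\pi R^2$. ∎

*Proof of Theorem 1.* If the theorem fails, Proposition 2 provides a pair satisfying (11). By (P1), (P2) and Proposition 3, this pair has $|\partial w|^2=m$ almost everywhere, a contradiction. ∎

## 4. Applications to the design of self-assembling materials

### 4.1. Bulk and shear moduli

Let $\xi'=\operatorname{diag}(1,-1)$, and let $\xi''$ be its rotation by $\pi/4$. Define
$$\kappa^*=\tfrac14\,\mathbb E^*I:I,\qquad\mu^*=\tfrac18\,(\mathbb E^*\xi':\xi'+\mathbb E^*\xi'':\xi'').$$
These are the bulk and shear moduli when $\mathbb E^*$ is isotropic. The classical Hashin–Shtrikman upper bounds $\kappa^{HS},\mu^{HS}$ are the moduli of $\mathbb L(f,\nu_0)$, where $\nu_0$ is the uniform measure.

**Corollary 1.** *There is $\delta>0$ such that every $K$-pattern with $\varepsilon\le\delta$ has $\mu^*\le\mu^{HS}-\delta$. If the pattern also satisfies condition (b), then $\kappa^*\le\kappa^{HS}-\delta$.*

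*Proof.* Consider the loads $\{I\}$ or $\{\xi',\xi''\}$. Since $\mathbb M_{\nu_0}$ is isotropic, the $\tau_l$ are a common nonzero multiple of the loads. The function $\sum_l\Gamma(n)\tau_l:\tau_l$ is then constant, so $\nu_0$ attains $W$ by Lemma 1.

If $\delta_n$ also attained $W$, that lemma would give $\Gamma(n)\tau_l=\Gamma_{\nu_0}\tau_l$. For the load $I$, this says that $n\otimes n=I/2$. For the two shears, taking traces gives $n\cdot\xi'n=n\cdot\xi''n=0$. Both are impossible, so $W_1<W$. The shears are not nearly hydrostatic, and Theorem 1 applies. ∎

### 4.2. Minimum compliance

Suppose that $\mathbb E^B>0$, and let $S_1,\dots,S_N$ be mean stresses. The least compliance of a mixture with fraction $f$ of $A$ is
$$\mathcal C=\min_\nu\sum_l\mathbb L(f,\nu)^{-1}S_l:S_l.$$

**Corollary 2.** *If no simple laminate attains $\mathcal C$, there is $\delta>0$ such that every $K$-pattern satisfying $\varepsilon\le\delta$ and condition (b) has*
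$$\sum_l(\mathbb E^*)^{-1}S_l:S_l\ge\mathcal C+\delta.$$

*Proof.* Let $\nu$ attain $\mathcal C$, and put $\xi_l=\mathbb L(f,\nu)^{-1}S_l$. The first-order conditions for $\mathcal C$ and for (3) coincide. By concavity, $\nu$ attains $W$, and $W=\sum_lS_l:\xi_l=\mathcal C$.

If $\delta_n$ attained $W$, Lemma 1 would give $\mathbb L(f,\delta_n)\xi_l=\mathbb E^A\xi_l-(1-f)\tau_l=S_l$, so it would attain $\mathcal C$ as well. Hence $W_1<W$. Theorem 1 now gives
$$\sum_l(\mathbb E^*)^{-1}S_l:S_l\ge2\sum_lS_l:\xi_l-\mathcal J(\varphi)\ge\mathcal C+\delta.\qquad∎$$

### 4.3. The phase separation process

**Corollary 3.** *Suppose that $W_1<W$, and let $\delta\le K$ be as in Theorem 1. Assume that $\varepsilon\le\delta$, $|\sigma|\le\sigma_0$ and $|D\sigma|(\mathbb T)\le\delta L^2$. Let $\varphi(t)$ satisfy (1), with $\langle\varphi(0)\rangle=\langle\sigma\rangle=2f-1$ and $\mathcal H(\varphi(0))\le K$. Then the times $t>0$ at which $\mathcal J(\varphi(t))>W-\delta$ form a set of measure at most $K/\delta$.*

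*Proof.* The energy stays below $K$, so at almost all of these times $\mathcal D(\varphi(t))>\delta$. On the other hand, $\int_0^\infty\mathcal D\,dt\le K$. ∎

## 5. Conclusions

In the plane and under strong segregation, equilibrium patterns of bounded energy, with slowly varying composition bounded away from the pure phases, approach the Hashin–Shtrikman bound only for loads at which stripes attain it. Adding further equilibrium morphologies of this kind to the candidate materials of [1] cannot close the gap. For the shear modulus, the gap persists under fine-scale control of the composition, as long as energy and dissipation stay bounded.

The result has two limits. First, $\delta$ is not explicit. We do not know the size of the loss, nor whether the value $\gamma=20$ used in [1] lies in the range covered. Second, Proposition 3 relies on multiplying holomorphic functions, and the corresponding question in three dimensions remains open.

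## Appendix A. Proof of Proposition 2

We need two auxiliary results. The first is the planar case of a theorem of Tonegawa [17]; see also [18]. Put $e_j=\frac{\varepsilon_j}2|\nabla\varphi_j|^2+\varepsilon_j^{-1}F(\varphi_j)$. Multiplying the definition of $\psi_j$ by $X\cdot\nabla\varphi_j$, for a compactly supported $C^1$ field $X$, gives
$$\int\big(e_j\operatorname{div}X-\varepsilon_j\nabla\varphi_j\cdot DX\,\nabla\varphi_j\big)=\int\varphi_j\operatorname{div}(\psi_jX).\tag{16}$$

**Theorem 2** ([17, 18]). *Let $\varepsilon_j\to0$. Suppose that, locally, $e_j$ is bounded in $L^1$, $\varphi_j$ in $L^\infty$ and $\psi_j$ in $H^1$. Along a subsequence, $\varphi_j\to2m-1$ in $L^1_{\rm loc}$, $\psi_j\rightharpoonup\psi$ in $H^1_{\rm loc}$, and $e_j\,dx\rightharpoonup c_0V$, where $c_0=\int_{-1}^1\sqrt{2F}$. The measure $V$ is the weight of an integral $1$-varifold with generalized curvature in $L^2_{\rm loc}(V)$, and $m$ is an indicator function with $|Dm|\le V$. If $T$ denotes the unit tangent, then*
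$$c_0\int T\cdot DX\,T\,dV=2\int m\operatorname{div}(\psi X).\tag{17}$$

The second result is proved in Appendix B.

**Lemma 2.** *Let $V$ be the weight of an integral $1$-varifold in $\mathbb R^2$ with generalized curvature $H\in L^2_{\rm loc}(V)$. Let $m$ be an indicator function with $|Dm|\le V$. Then $m=1_\Omega$ a.e. Moreover, for each component $\Omega_0$ of $\Omega$, every disk centred on $\partial\Omega_0$ contains a regular arc of $\Omega_0$ near which $V$ is a constant multiple of the length measure of that arc.*

*Proof of Proposition 2. Step 1: choice of the origin.* The function $m_j-|q_j|^2$ is at most $1$. By (10), its mean is eventually at least some $2c>0$. Hence its average over $B_1(x)$ is at least $c$ for a fraction at least $c$ of the points $x\in\mathbb T$.

Consider the periodic measures
$$\lambda_j=\big(e_j+|\nabla v_j|^2+|\nabla\psi_j|^2+|q_j|^4+|r_j|^2\big)dx,$$
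$$\lambda_j'=\begin{cases}(1-m_j)(|q_j|^2+|r_j|^2)\,dx&\text{in case (a)},\\[2pt] \big((1-m_j)|q_j|^2+|\nabla(\psi_j+v_j)|^2\big)dx+|D\sigma_j|&\text{in case (b)}.\end{cases}$$
The mass per unit area of $\lambda_j$ is bounded. That of $\lambda_j'$ tends to zero, by Proposition 1. The weak-type maximal inequality holds for periodic measures with a constant independent of the period. We may therefore translate each pattern so that
$$\int_{B_1}(m_j-|q_j|^2)\ge\pi c,\qquad\lambda_j(B_R)\le CR^2,\qquad\lambda_j'(B_R)\le o(1)R^2\tag{18}$$
for all $R>0$.

*Step 2: the limit fields.* By Modica–Mortola compactness, $\varphi_j\to2m-1$ and $m_j\to m$ in $L^2_{\rm loc}$. We may also assume that $q_j\rightharpoonup q$ in $L^4_{\rm loc}$, that $r_j\rightharpoonup r$ and $\nabla v_j\rightharpoonup\nabla v$ in $L^2_{\rm loc}$, and that $\sigma_j\rightharpoonup\sigma$ weakly-$*$.

By (9), $\bar\partial q=\partial m$, so there is $w$ with $\bar\partial w=m$ and $\partial w=q$. The bounds (18) give (P1), and with (9) they give (Pa) in case (a). They also give (11), by weak lower semicontinuity.

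In the limit, $-\Delta v=2m-1-\sigma$ and $|\sigma|\le\sigma_0$. Suppose that $m$ is constant on a disk $B_\rho(z)$. Testing with $(\rho-|x-z|)_+$ gives
$$\frac\pi3(1-\sigma_0)\rho^3\le\int_{B_\rho(z)}|\nabla v|\le C\rho\,(|z|+\rho).$$
Thus $\rho\le C(1+|z|)^{1/2}$. This is the distance bound in (P2), and it shows that $m$ is not constant.

*Step 3: the limit interface.* We check the hypotheses of Theorem 2. The gradients $\nabla\psi_j$ are bounded in $L^2_{\rm loc}$. To bound the local means we argue as in [21]. Since $m$ is not constant, some $X$ has $\int m\operatorname{div}X\ne0$. Write $\psi_j=\bar\psi_j+\tilde\psi_j$, where $\bar\psi_j$ is the mean over a disk containing the support of $X$. By Poincaré's inequality and (16), $\bar\psi_j\int\varphi_j\operatorname{div}X$ is bounded. Hence $\psi_j$ is bounded in $H^1_{\rm loc}$.

Next, rescale a disk of radius $\varepsilon_j$ to the unit disk. The rescaled order parameter solves $-\Delta\Phi+\Phi^3-\Phi=g$, with $g$ bounded in $L^2$. The solution of $-\Delta\zeta=|g|$ with zero boundary values is nonnegative and bounded. Each function $y=\pm\Phi-\zeta$ satisfies $\Delta y\ge y^3/2$ where $y>2$. The Keller–Osserman estimate bounds $y$ at the centre, so $\varphi_j$ is locally uniformly bounded.

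Theorem 2 and Lemma 2 now give (P3) and the rest of (P2).

*Step 4: property (Pb).* In case (b), (18) shows that $\sigma$ is constant and that $\nabla\psi=-\nabla v$. With $f_0=(1+\sigma)/2\in(0,1)$ we get $\Delta\psi=2(m-f_0)$. Thus $\psi\in C^1$, and the function $2\partial\psi-w+f_0\bar z$ is entire. By (15), which uses only (P1), and by (18), its $L^2(B_R)$ norm is $O(R^2)$. It is therefore affine.

Finally, on an arc given by Lemma 2, with multiplicity $\Theta$, identity (17) says that the curvature is $\pm2\psi/(c_0\Theta)$ in the weak sense. Since $\psi$ is continuous, the arc is of class $C^2$. ∎

## Appendix B. Proof of Lemma 2

We use the monotonicity formula and Allard's regularity theorem, for curvature in $L^p$ with $p>1$; see [22, §§17 and 24]. The structure of stationary one-dimensional varifolds was studied in [23].

Let $\Sigma$ be the support of $V$. By monotonicity, the density $\Theta$ is at least $1$ on $\Sigma$, and $V(B_\rho(x))\ge c\rho$ for small $\rho$, locally uniformly in $x\in\Sigma$. Hence $V$ is $\Theta$ times the length measure on $\Sigma$, and $\Sigma$ is a closed set of zero area. Off $\Sigma$ the function $m$ is locally constant, so $m=1_\Omega$ almost everywhere.

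Call $y\in\Sigma$ *flat* if $V$ has a tangent line of integer multiplicity $\Theta(y)$ at $y$, and $y$ is a Lebesgue point of $T\otimes T$. Almost every point of $\Sigma$ is flat. By the lower mass bound, the blow-ups of $\Sigma$ at a flat point converge locally to the tangent line in the Hausdorff distance.

*Step 1: slices near a flat point.* Let $y$ be flat, with tangent $T_0$, and let $\omega$ be a unit vector with $T_0\cdot\omega\ne0$. Consider the parallelogram
$$\Pi_\rho=\{x:\ |(x-y)\cdot\omega|<\rho,\ |(x-y)\cdot T_0^\perp|<\rho\}.$$
For small $\rho$, its two closed sides parallel to $T_0$ do not meet $\Sigma$. For $|t|<\rho$, define
$$g(t)=\sum_{x\in\Sigma\cap\Pi_\rho,\ (x-y)\cdot\omega=t}\Theta(x)\,|T(x)\cdot\omega| .$$
Test the first variation with $\zeta((x-y)\cdot\omega)\,\omega$, where $\zeta\in C_c^1(-\rho,\rho)$, cut off near those two sides. The coarea formula gives
$$\Big|\int\zeta'g\,dt\Big|\le\sup|\zeta|\int_{\Pi_\rho}|H|\,dV.$$
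Thus the total variation of $g$ tends to zero as $\rho\to0$. Its mean is $(2\rho)^{-1}\int_{\Pi_\rho}(T\cdot\omega)^2dV$, which tends to $\Theta(y)|T_0\cdot\omega|$. Therefore
$$\operatorname*{ess\,sup}_{|t|<\rho}\big|\,g(t)-\Theta(y)|T_0\cdot\omega|\,\big|\to0.\tag{19}$$

Since $\Theta\ge1$, the coarea formula and (19) give $|T\cdot\omega|\le\Theta(y)|T_0\cdot\omega|+o(1)$ for $V$-almost every point of $\Pi_\rho$. Taking $\omega$ arbitrarily close to $T_0^\perp$, we conclude that $T(x)\to\pm T_0$ as $x\to y$ outside a $V$-null set.

Now return to (19) with any admissible $\omega$. Because multiplicities are integers, we obtain the following.

$(\ast)$ *For small $\rho$, almost every slice of $\Pi_\rho$ meets $\Sigma$ in points whose multiplicities add up exactly to $\Theta(y)$.*

*Step 2: choice of a segment.* Let $B$ be a disk centred on $\partial\Omega_0$. Its centre is not in $\Omega$. Hence $B\setminus\Sigma$ contains a disk on which $m=0$, as well as a disk inside $\Omega_0$. In suitable coordinates, these two disks are joined by vertical segments $\ell_t\subset\{x_1=t\}$, for $t$ in an open interval.

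Call $t$ *generic* if $\ell_t$ meets $\Sigma$ in a finite number $n(t)$ of points, all flat and with nonvertical tangent. Almost every $t$ is generic, by the coarea formula.

Let $t_0$ be generic, with crossing points $y_i$. Surround these by small disjoint parallelograms, with $\omega=(1,0)$. Since $\Sigma$ is closed, nearby segments meet $\Sigma$ only inside these parallelograms. By $(\ast)$,
$$n(t_0)\le n(t)\le\sum_i\Theta(y_i)\qquad\text{for almost every $t$ near }t_0 .$$
In this neighbourhood of $t_0$, choose a generic $t_1$ at which $n$ equals its essential supremum.

Repeat the construction at $t_1$. Almost every nearby segment meets $\Sigma$ in each of the $n(t_1)$ parallelograms, and by maximality it does so exactly once. By $(\ast)$, the multiplicity is then almost everywhere equal to $\Theta(y)$ near each crossing point $y$ of $\ell_{t_1}$. Allard's theorem, applied to $V/\Theta(y)$, shows that $\Sigma$ is a single $C^1$ graph near $y$.

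Follow $\ell_{t_1}$ from its endpoint in $\Omega_0$, and let $y$ be the first crossing after which $m=0$. At each earlier crossing, $m=1$ on both sides of the graph, so that crossing belongs to $\Omega$. The whole segment before $y$ therefore lies in $\Omega_0$. The graph through $y$ is the required regular arc. ∎
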